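\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathfrak L}
\newcommand{\hh}{\mathfrak h}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\qed}{\hfill$\square$\par\medskip}
\newenvironment{proof}{\noindent\emph{Proof.} }{\qed}

\title{\LARGE\bf Stabilization of non-admissible curves for unobservable nonholonomic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which measurements are needed to stabilize an analytic bracket-generating driftless system in arbitrarily thin tubes around all Lipschitz curves in a compact set. The answer is expressed by one condition: the Lie algebra of the system contains a vector field with a zero at which its Jacobian is Hurwitz on the unobservable subspace. In every dimension, this condition is necessary and sufficient for local stabilization of the tubes with exponential convergence of the solutions to each other. A periodic sampled feedback that is affine in the output achieves this. If the unobservable subspace has dimension at most five, the condition is necessary for stabilization of the tubes alone, even by controllers with memory. The bound five is sharp: we give a polynomial system in $\R^6$ whose tubes can be stabilized without measurements, although no open-loop control makes any of its trajectories exponentially stable.
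\end{abstract}

\section{INTRODUCTION}
We study driftless control systems with outputs,
\begin{equation}\label{sys}
\dot x=\sum_{i=1}^m u_if_i(x),\quad y=c(x),\qquad x\in D\subseteq\R^n,\; u\in\R^m,\; y\in\R^q .
\end{equation}
Throughout the paper, $D$ is a simply connected domain, $f_i$ and $c$ are real analytic, and the real Lie algebra $\LL$ generated by $f_1,\dots,f_m$ satisfies
\begin{equation}\label{rank}
\{g(x):g\in\LL\}=\R^n\quad\text{for all }x\in D.
\end{equation}
A constant $c$ is allowed and means that nothing is measured.

Grushkovskaya and Zuyev~\cite{GZ19} formulated the tracking of a non-admissible curve $\gamma$ as the stabilization of a tube, that is, of the family of balls $B_\rho(\gamma(t))$. They solved this problem by sampled oscillating feedback when the $f_i$ and their first-order brackets span $\R^n$, and later treated time-varying vector fields~\cite{GZ23}. Transverse functions~\cite{MS03} give another approach to practical stabilization. These designs use the whole state. General results on output feedback, such as~\cite{Cor94,ST03}, assume observability. The paper~\cite{BGSS} allows observability to fail at the target and shows that asymptotic stabilization requires a detectability condition.

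We are interested in states that \emph{no} input can distinguish. They rule out the asymptotic stabilization of a point $p$ at which the $f_i(p)$ are linearly independent. Indeed, a controller that keeps $p$ at rest applies $u=0$, and so keeps the indistinguishable states at rest as well. A tube, however, leaves room for a permanent oscillation, which may contract the hidden directions. It is therefore natural to ask how much of the state the problem of~\cite{GZ19} really requires.

Contraction without measurement is known in particular settings. It underlies vibrational control~\cite{BBM86}, and it occurs for a single trailer pulled around a large convex loop~\cite{FLT13}. Agrachev and Sarychev~\cite{AS22} showed that open-loop controls approximate all compactly supported diffeomorphisms isotopic to the identity if $\LL$ approximates every vector field in a suitable sense. That hypothesis excludes, for example, all finite-dimensional $\LL$. We know of no earlier necessary and sufficient condition for unobservable systems~\eqref{sys}.

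We give such a condition and determine its range of validity. It characterizes local stabilization of tubes around bounded curves when the solutions must also approach each other exponentially (Theorem~\ref{t1}). When at most five directions are unobservable, its failure prevents any output controller from shrinking a small ball by local motions (Theorem~\ref{t2}). With six unobservable directions this is no longer true, and a tube can be stable while the solutions in it have a positive Lyapunov exponent (Theorem~\ref{t3}).

The rest of this section states the problem. Section~2 presents the results and Section~3 applies them to vehicle models. The proofs are collected in the Appendix.

\subsection{Notations and definitions}
We write $B_r(z)$ and $\bar B_r(z)$ for open and closed Euclidean balls, $g'$ for the Jacobian matrix, and $[f,g]=g'f-f'g$. A matrix is \emph{Hurwitz} if its eigenvalues have negative real parts. A \emph{transition map} is a local diffeomorphism $x(0)\mapsto x(T)$ of~\eqref{sys} produced by an integrable open-loop control.

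Let $\mathcal O$ be the linear span of the components $c_\alpha$ of $c$ and their iterated Lie derivatives along the $f_i$. Put
$$
N_x=\bigcap_{\varphi\in\mathcal O}\ker d\varphi(x),\qquad
\hh_x=\{g'(x):g\in\LL,\ g(x)=0\}.
$$
These are the unobservable subspace~\cite{HK77} and the linear isotropy algebra~\cite{GS64}. The matrices in $\hh_x$ preserve $N_x$. By Lemma~\ref{l1} below, the pairs $(\hh_x,N_x)$ at different points are conjugate. In particular, $d=\dim N_x$ is constant.

We use sampled solutions as in~\cite{GZ19}, with the output in place of the state.
\begin{definition}
Let $\varepsilon>0$ and $t_j=j\varepsilon$. A $\pi_\varepsilon$-solution for a feedback $h$ and a curve $\gamma$ is a solution of~\eqref{sys} with $u(t)=h(t,y(t_j),\gamma(t_j))$ for $t\in[t_j,t_{j+1})$, $j=0,1,\dots$
\end{definition}
Our positive results use only feedback laws of the form
\begin{equation}\label{fb}
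h(t,y,\gamma)=v(t,\gamma)+W(t,\gamma)y,
\end{equation}
with $v$ and $W$ smooth and $T$-periodic in $t$. The negative results apply to any \emph{output controller}. By this we mean a rule that computes $u(t)$ from $t$, the curve and $y|_{[0,t]}$, such that closed-loop solutions are unique and have locally integrable controls. This includes observers and switching logic with a fixed initial internal state.

\subsection{Stabilization of a family of sets}
Let $K\subset D$ be a non-empty compact set.
\begin{definition}\label{d2}
System~\eqref{sys} is \emph{tube stabilizable over $K$} if for every $r>0$ there is a $\delta>0$ with the following property. For all $\rho>0$ and $\nu\ge0$ there exist $\varepsilon>0$, $T\in\varepsilon\mathbb N$ and a feedback~\eqref{fb} such that, for every $\nu$-Lipschitz curve $\gamma:[0,\infty)\to K$, the $\pi_\varepsilon$-solutions starting in $\bar B_\delta(\gamma(0))$ exist for all $t\ge0$ and satisfy
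\begin{equation}\label{tube}
\|x(t)-\gamma(t)\|<r\ \text{ for }t\ge0,\qquad \|x(t)-\gamma(t)\|<\rho\ \text{ for }t\ge T.
\end{equation}
It is tube stabilizable \emph{with synchronization} if the feedback can be chosen so that, for some $C,\lambda>0$, any two of these solutions for the same curve satisfy
\begin{equation}\label{sync}
\|x(t)-\tilde x(t)\|\le Ce^{-\lambda t}\|x(0)-\tilde x(0)\|,\quad t\ge0 .
\end{equation}
\end{definition}
For $\rho<\delta$, property~\eqref{tube} implies that $\{B_\rho(\gamma(t))\}_{t\ge0}$ is exponentially stable in the sense of~\cite[Definition~2]{GZ19}.

\subsection{Problem statement}
\begin{problem}
Decide from $f_1,\dots,f_m$ and $c$ whether system~\eqref{sys} is tube stabilizable, with or without synchronization.
\end{problem}
We will use the following condition, which does not depend on $p\in D$ and holds trivially if $d=0$:
\begin{equation}\label{H}
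\text{there is an }A\in\hh_p\text{ whose restriction to }N_p\text{ is Hurwitz.}\tag{H}
\end{equation}
By Lemmas~\ref{l1} and~\ref{l2}, it is equivalent to the existence of a transition map $\Phi$ with $\Phi(p)=p$ such that $\Phi'(p)|_{N_p}$ has spectral radius less than one.

\section{MAIN RESULTS}
\subsection{Control design}
A feedback that is affine in $y$ makes the fields $f_i$ and $c_\alpha f_i$ available. Let $\LL^c$ be the Lie algebra they generate, and let $\hh^c_x$ be its linear isotropy algebra. A \emph{model field} is a finite sum
\begin{equation}\label{model}
\sum_k a_k(s,z)g_k(x),\qquad g_k\in\LL^c,\quad a_k\in C^\infty([0,1]\times\R^n),
\end{equation}
where $s$ is time and the parameter $z$ stands for the reference point. Under~\eqref{H}, we will find a model field with an exponentially stable equilibrium at $x=z$ for each $z\in K$.

The brackets in~\eqref{model} are then removed one at a time by the classical substitution~\cite{KJ87,Liu97}
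\begin{equation}\label{osc}
a[X,Y]\ \longmapsto\ \sqrt{2\omega}\,\big(a\cos(\omega s)X+\sin(\omega s)Y\big),
\end{equation}
with a new large $\omega$ at each step. The result has the form $\sum_i\big(v^0(s,z)+W^0(s,z)c(x)\big)_if_i(x)$. After a reparametrization of $[0,1]$ that is constant near its ends, $v^0$ and $W^0$ extend to smooth $1$-periodic functions of $s$. We set
\begin{equation}\label{law}
h(t,y,\gamma)=\tfrac1T\Big(v^0\big(\tfrac tT,\gamma\big)+W^0\big(\tfrac tT,\gamma\big)y\Big)
\end{equation}
and take $T$ and $\varepsilon/T$ small.

\subsection{Stability analysis}
\begin{theorem}\label{t1}
System~\eqref{sys} is tube stabilizable over $K$ with synchronization if and only if~\eqref{H} holds.
\end{theorem}
The necessity in Theorem~\ref{t1} follows by linearizing~\eqref{sync}. Property~\eqref{tube} alone says nothing about derivatives, and the next result needs a different argument.

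\begin{theorem}\label{t2}
Suppose that~\eqref{H} fails. Assume that $d\le5$, or that all matrices of $\hh_p|_{N_p}$ are triangular in one real basis. Then for every $p\in D$ there is an $r>0$ such that, whatever $0<\rho<\delta<r$ and $T>0$, no output controller ensures
\begin{equation}\label{squeeze}
x([0,T])\subset B_r(p)\ \text{ and }\ x(T)\in\bar B_\rho(p)\quad\text{for all }x(0)\in\bar B_\delta(p).
\end{equation}
\end{theorem}
Since Definition~\ref{d2} includes constant curves, we obtain the following.
\begin{corollary}\label{c1}
Let $d\le5$, or let $\hh_p|_{N_p}$ be triangular in a real basis. Then~\eqref{sys} is tube stabilizable over $K$ if and only if~\eqref{H} holds.
\end{corollary}

The bound $d\le5$ cannot be raised. Consider the system in $\R^6$ with constant output, $m=2$, and
\begin{equation}\label{six}
f_1=\begin{pmatrix}x_1\\3x_2\\6x_3\\5x_4\\3x_5\\-4x_6\end{pmatrix},\qquad
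f_2=\begin{pmatrix}1+x_1^2+x_3\\x_1\\x_2\\-(2x_1+x_4)x_4-x_5\\1-x_4x_5\\1-(2x_1+x_4)x_6\end{pmatrix}.
\end{equation}
\begin{theorem}\label{t3}
System~\eqref{six} satisfies~\eqref{rank} and has the following properties.
\begin{itemize}
\item[(a)] It is tube stabilizable over every non-empty compact $K\subset\R^6$.
\item[(b)] Every transition map satisfies $\|\Phi'(x)\|^3\ge(1+x_4^2+x_5^2)^{-1}$. Hence synchronization is impossible, and~\eqref{H} fails.
\item[(c)] Take any feedback and curve as in Definition~\ref{d2} with $\rho\le\delta/3$. For each $x^0\in\bar B_\delta(\gamma(0))$ there is a $C>0$ such that $\|\partial x(lT)/\partial x^0\|\ge C\,2^{l/2}$ for all $l\in\mathbb N$.
\end{itemize}
\end{theorem}
The state of~\eqref{six} describes a small surface element carried by a flow in $\R^3$: its position, its two slopes, and the density of a substance spread on it. Errors in the density contract only if the horizontal area of the element grows. Our control achieves this inside a small ball by stretching a disc into a long strip and winding it into a nearly flat spiral ramp, in the spirit of expanding attractors~\cite{Wil74}.

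\section{EXAMPLES}
\subsection{Unicycle and underwater vehicle}
These two models from~\cite{GZ19} are left-invariant systems on $SE(2)$ and $SE(3)$, written in coordinates. A left-invariant field with a zero vanishes identically, so $\hh_p=\{0\}$. By Corollary~\ref{c1}, they are tube stabilizable exactly when $d=0$. For the unicycle
$$\dot x_1=u_1\cos x_3,\quad \dot x_2=u_1\sin x_3,\quad \dot x_3=u_2,$$
the output $(x_1,x_2)$ suffices, while $(x_1,x_3)$ does not.

\subsection{Tractor with trailers and no angle sensors}
Consider, on $D=\R^{k+3}$,
\begin{equation}\label{trail}
\begin{gathered}
\dot x_1=u_1\cos\vartheta_0,\quad\dot x_2=u_1\sin\vartheta_0,\quad\dot\vartheta_0=u_2,\qquad y=(x_1,x_2),\\
\dot\vartheta_j=u_1\sin(\vartheta_{j-1}-\vartheta_j)\prod_{i=1}^{j-1}\cos(\vartheta_{i-1}-\vartheta_i),\quad j=1,\dots,k.
\end{gathered}
\end{equation}
Condition~\eqref{rank} holds by~\cite{Lau93}. The subspace $N$ corresponds to $\vartheta_1,\dots,\vartheta_k$, so $d=k$. In aligned motion with $u=(1,0)$, the variational equation on $N$ has a constant triangular matrix $A$ with diagonal entries $-1$.

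Fix a control $u^*$ that steers $0$ to $(0,0,\pi,\dots,\pi)$. Starting at $0$, drive forward a distance $L$, apply $u^*$, drive forward a distance $L$ again, and apply the reversal of $u^*$. By translation invariance this trajectory is closed. Its transition matrix on $N$ is $Q^{-1}e^{LA}Qe^{LA}$, where $Q$ does not depend on $L$. This matrix tends to zero as $L\to\infty$, so~\eqref{H} holds.

Thus the position of the tractor is enough to stabilize the whole configuration locally near any bounded Lipschitz curve, including curves that go backwards or sideways. The long loop serves only to verify~\eqref{H}; the closed-loop motion obeys~\eqref{tube}.

\subsection{A dragged chain without sensors}
Keep only the angles in~\eqref{trail} and substitute
$$u_1=w_1\cos\vartheta_0+w_2\sin\vartheta_0,\qquad u_2=-w_1\sin\vartheta_0+w_2\cos\vartheta_0 .$$
This describes a chain whose tip is moved with velocity $w$ in a fixed frame. The substitution is invertible, so~\eqref{rank} persists. The field multiplying $w_1$ vanishes at $0$, and its Jacobian there is triangular with diagonal entries $-1$. By Theorem~\ref{t1}, an open-loop motion of the tip locally stabilizes an arbitrarily thin tube around any bounded Lipschitz curve of shapes.

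\section{CONCLUSIONS AND FUTURE WORK}
Condition~\eqref{H} solves Problem~1 with synchronization in all dimensions, and without synchronization for $d\le5$. In these cases controllers with memory stabilize no more systems than the affine laws~\eqref{fb}. For $d=6$, tube stabilizability is strictly weaker than its version with synchronization, and a criterion for it when $d\ge6$ remains open. We have not estimated the control amplitudes. Our negative results use a constant reference, so they do not exclude the stabilization of a particular moving curve.

\appendix
\section{Proofs of the main results}
\subsection{Auxiliary results}
Fix $p\in D$, write $\hh=\hh_p$, and let $H\subset GL_n(\R)$ be the connected Lie subgroup with Lie algebra $\hh$. The first two lemmas are standard in substance. They apply equally to the family $\{f_i,c_\alpha f_i\}$.

\begin{lemma}\label{l1}
The set $\mathcal P$ of pairs $(\Phi(p),\Phi'(p))$, where $\Phi$ is a transition map, is a principal $H$-bundle over $D$. For $(x,P)\in\mathcal P$ we have $\hh_x=P\hh P^{-1}$ and $N_x=PN_p$.
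\end{lemma}
\begin{proof}
The lift $\hat g(x,P)=(g(x),g'(x)P)$ to $D\times GL_n(\R)$ preserves brackets, and $\mathcal P$ is the orbit of $(p,I)$ under the $\hat f_i$. By the analytic orbit theorem~\cite[Ch.~5]{AS04}, $\mathcal P$ is a connected immersed submanifold with tangent spaces $\{\hat g(x,P):g\in\LL\}$. By~\eqref{rank}, its projection to $D$ is a surjective submersion with vertical spaces $\hh_xP$.

Right multiplications commute with the lifted system and so permute its orbits. Hence the fibre over $p$ is a Lie group with Lie algebra $\hh$, and it acts simply transitively on every fibre. This group is connected because $\mathcal P$ is connected and $D$ is simply connected. The vertical space also equals $P\hh$, which gives the first identity.

For $v\in N_p$, the analytic functions $d\varphi(x)Pv$, $\varphi\in\mathcal O$, vanish at $(p,I)$ and form a space closed under differentiation along the $\hat f_i$. They therefore vanish on $\mathcal P$. Thus $PN_p\subseteq N_x$, and time reversal gives equality.
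\end{proof}

Each $\hh$-invariant subspace $E_p$ therefore defines a smooth distribution $E_x=PE_p$ preserved by all transition maps. Conversely, every family of subspaces preserved by the transition maps arises in this way. We call such distributions \emph{invariant} and use the same letter for $E$ and the $\hh$-module $E_p$. If $X$ is a section of $E$ and $g\in\LL$, then $[g,X]$ is a section of $E$. The distribution $N$ is invariant and involutive, and $c$ is constant on its leaves.

The \emph{weights} of a finite-dimensional real $\hh$-module are the linear forms $A\mapsto\tr(A|_U)/\dim U$, where $U$ runs through its composition factors.

\begin{lemma}\label{l2}
Each weight of $V\otimes\tilde V$ is the sum of a weight of $V$ and a weight of $\tilde V$. For a submodule $V\subseteq\R^n$, the elements of the radical of $\hh$ that are Hurwitz on $V$ form a convex cone, and the following are equivalent:
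\begin{itemize}
\item[(i)] this cone is non-empty;
\item[(ii)] some $A\in\hh$ is Hurwitz on $V$;
\item[(iii)] some $Q\in H$ has spectral radius less than one on $V$;
\item[(iv)] all weights of $V$ are negative at some $A\in\hh$.
\end{itemize}
\end{lemma}
\begin{proof}
An irreducible linear Lie algebra is the direct sum of a semisimple ideal and its center~\cite[Ch.~III]{Jac}. By Schur's lemma, a central element has an irreducible minimal polynomial, so its eigenvalues have a common real part. Hence, for $A$ in the radical of $\hh$, all eigenvalues on a composition factor have real part equal to the value of its weight at $A$. Weights vanish on a Levi subalgebra. These two facts give the first two assertions and (iv)$\Rightarrow$(i).

Clearly (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Given (iii), write $Q=e^{A_1}\cdots e^{A_j}$ with $A_i\in\hh$ and put $A=\sum A_i$. Then $\tr(A|_U)=\log\det(Q|_U)<0$ on every composition factor $U$.
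\end{proof}

\begin{lemma}\label{l3}
Let $\Psi^z_s$ be the flow of a model field from time $0$, and let $0<\sigma\le\delta$. Suppose that, for all $z\in K$ and $s\in[0,1]$, it is defined on $\bar B_\delta(z)$ and
\begin{equation}\label{incl}
\Psi^z_s(\bar B_\delta(z))\subset B_r(z),\quad
\Psi^z_1(\bar B_\delta(z))\subset B_\sigma(z),\quad
\Psi^z_s(\bar B_\sigma(z))\subset B_\rho(z).
\end{equation}
Then for every $\nu$ some feedback~\eqref{law} ensures~\eqref{tube}. If also $\|(\Psi^z_1)'\|<\frac12$ on $\bar B_\delta(z)$ for $z\in K$, it can be chosen to ensure~\eqref{sync} as well.
\end{lemma}
\begin{proof}
By compactness, the hypotheses hold with a margin. We may assume that the $g_k$ are iterated brackets of generators. Write the model field as $X_0+a[X,Y]$ and apply~\eqref{osc}. While the new solution stays in a compact set, two integrations by parts give
$$x(s)=x(0)+\int_0^s\big(X_0+a[X,Y]\big)\,ds'+O(\omega^{-1/2}),$$
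uniformly in $z\in K$. The same holds for the lifts from Lemma~\ref{l1}. By Gronwall's inequality, the flow and its Jacobian change uniformly by $O(\omega^{-1/2})$, so the hypotheses persist for large $\omega$. Each step replaces a bracket by two shorter ones, and finitely many steps give $v^0$ and $W^0$.

Now consider~\eqref{law} on $[lT,(l+1)T]$, with $s=t/T-l$ and $z=\gamma(lT)$. On compact sets, the sampled equation and its variational equation differ by $O(\varepsilon/T+\nu T)$ from the unsampled ones with frozen $z$. Take $\varepsilon/T$ and $T$ small. By Gronwall's inequality, the closed-loop maps satisfy~\eqref{incl} with the balls on the right centered at $\gamma(t)$. Induction on $l$ gives~\eqref{tube}. Under the last hypothesis, each period map is a $\frac12$-contraction on the convex set $\bar B_\delta(\gamma(lT))$, and the intermediate maps are uniformly Lipschitz. This gives~\eqref{sync}.
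\end{proof}

\subsection{Proof of Theorem~\ref{t1}}
\begin{lemma}\label{l4}
There is a $p\in D$ such that $\hh^c_p$ contains every matrix that vanishes on $N_p$.
\end{lemma}
\begin{proof}
Discard the constant components of $c$. If none remain, then $N_p=\R^n$ and there is nothing to prove. Otherwise, by~\eqref{rank} and analyticity, there is a ball $\Omega$ such that for each $\alpha$ some derivative $L_{f_i}c_\alpha$ has no zeros in $\Omega$.

Fix $x\in\Omega$ and $\alpha$. Let $\ell=dc_\alpha(x)$, a row vector, and $v=f_i(x)/L_{f_i}c_\alpha(x)$, so that $\ell v=1$. The field $(c_\alpha-c_\alpha(x))f_i$ shows that the projection $\Pi=v\ell$ lies in $\hh^c_x$. For $B\in\hh^c_x$,
$$[\Pi,[\Pi,B]]-[\Pi,B]=2B\Pi-2(\ell Bv)\Pi,$$
so $B\Pi\in\hh^c_x$. The subspace $S=\{w:w\ell\in\hh^c_x\}$ contains $v$. It is $\hh^c_x$-invariant, because
$$[B,w\ell]\,\Pi=(Bw)\ell-(\ell Bv)\,w\ell .$$
Extend $S$ to an invariant distribution of the family $\{f_i,c_\alpha f_i\}$, and take a section $X$ with $X(x)=v$. For each $j$, the field
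$$c_\alpha[f_j,X]-[c_\alpha f_j,X]=(L_Xc_\alpha)f_j$$
is a section of $S$. Hence, near $x$, $S$ contains all $f_j$ and, by invariance, all their brackets. We conclude that $w\,dc_\alpha(x)\in\hh^c_x$ for all $w\in\R^n$ and $x\in\Omega$.

Let $p\in\Omega$ and $\Phi=e^{t_1f_{i_1}}\circ\dots\circ e^{t_jf_{i_j}}$ with small times. Conjugation by $\Phi'(p)$ gives $w\,d(c_\alpha\circ\Phi)(p)\in\hh^c_p$ for all $w$. Differentiating in $t_1,\dots,t_j$ at zero, we get $w\,d\varphi(p)\in\hh^c_p$ for all $\varphi\in\mathcal O$. These matrices span the required space.
\end{proof}

\emph{Sufficiency.} Take $p$ from Lemma~\ref{l4}, $A$ from~\eqref{H}, and a projection $\Pi$ with kernel $N_p$. The matrix $A-(A+I)\Pi$ belongs to $\hh^c_p$. It equals $A$ on $N_p$ and $-I$ on a complement, so it is Hurwitz. By Lemma~\ref{l2}, the radical of $\hh^c_p$ contains a Hurwitz matrix.

Conjugating by local sections of the bundle in Lemma~\ref{l1}, we obtain near each point a smooth Hurwitz matrix $A(z)$ in the radical of $\hh^c_z$. The spaces $\{(g(z),g'(z)):g\in\LL^c\}$ have constant dimension $n+\dim\hh_p^c$. So, locally, $(0,A(z))=\sum a_k(z)(g_k(z),g_k'(z))$ with smooth $a_k$. A partition of unity in $z$ and the convexity in Lemma~\ref{l2} now give a model field $g^z$ such that $g^z(z)=0$ and $(g^z)'(z)$ is Hurwitz for all $z\in K$.

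By compactness, there are $t_0,\delta_0>0$ such that $e^{t_0g^z}$ is a $\frac12$-contraction of $\bar B_{\delta_0}(z)$ for all $z\in K$. Hence $\|(e^{tg^z})'\|\le C_0e^{-\lambda_0t}$ on these balls for $t\ge0$, with some $C_0,\lambda_0>0$. Choose in turn $\delta$, $\sigma$ and $\tau$ so that
$$\delta<\min\{\delta_0,r/C_0\},\quad \sigma<\min\{\delta,\rho/C_0\},\quad C_0e^{-\lambda_0\tau}<\min\{\tfrac12,\sigma/\delta\}.$$
Then Lemma~\ref{l3} applies to $\tau g^z$.

\emph{Necessity.} This argument is valid for any output controller. Take $\gamma\equiv p\in K$, and $r$ so small that $\mathcal P$ has a section $P(x)$ over $\bar B_r(p)$. Let $\Phi_t$ be the transition maps of the control generated from $x(0)=p$. Fix $t$. Under this control, all points close enough to $p$ on its local $N$-leaf give the same output on $[0,t]$. Their trajectories are therefore closed-loop solutions, and~\eqref{sync} yields $\|\Phi_t'(p)|_{N_p}\|\le Ce^{-\lambda t}$. For large $t$, the matrix $P(\Phi_t(p))^{-1}\Phi_t'(p)\in H$ has norm less than one on $N_p$. Lemma~\ref{l2} gives~\eqref{H}.\qed

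\subsection{Proof of Theorem~\ref{t2}}
We first turn the failure of~\eqref{H} into a relation between traces. The filtration generated by a minimal invariant subspace, used below, goes back to Weisfeiler~\cite{Wei68}.

\begin{lemma}\label{l5}
Under the assumptions of Theorem~\ref{t2}, there are invariant distributions
$$0=F_0\subsetneq G_1\subseteq F_1\subsetneq\dots\subsetneq G_k\subseteq F_k\subseteq N$$
such that $F_i$ is the involutive closure of $G_i$ and, for each $i$, either $G_i=F_i$ or $\dim G_i/F_{i-1}=1$. Moreover, there are $\theta_i\ge0$ with $\theta_k>0$, $\sum\theta_i=1$, and
\begin{equation}\label{rel}
\sum_{i=1}^k\theta_i\tr\big(A|_{G_i/F_{i-1}}\big)=0\quad\text{for all }A\in\hh .
\end{equation}
\end{lemma}
\begin{proof}
Every element of $H$ is the derivative of a transition map fixing $p$. Hence the tensors defined below by Lie brackets are maps of $\hh$-modules. For invariant $F\subseteq S\subseteq N$ with $F$ involutive, let
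$$\beta_S:F\otimes S/F\to N/S$$
be induced by the bracket. By invariance, $\beta_S=0$ if and only if $[F,S]\subseteq S$ everywhere.

\emph{Step 1: extending a flag.} Let $F\subsetneq N$ be invariant and involutive, and let $E/F$ be an irreducible submodule of $N/F$, of weight $\chi$. The invariant distributions $E^1=E$, $E^{j+1}=E^j+[E,E^j]$ increase to the involutive closure $F^+\subseteq N$ of $E$. The bracket maps $E\otimes E^j$ onto $E^{j+1}/E^j$. By Lemma~\ref{l2}, every weight of $F^+$ is a non-empty sum of weights of $E$.

If $\beta_E=0$, the Jacobi identity gives $[F,E^j]\subseteq E^j$ for all $j$, and the above map factors through $E/F\otimes E^j/F$. Then all weights of $F^+/F$ are positive multiples of $\chi$.

Call $E$ \emph{good} if $\beta_E=0$ or $\dim E/F=1$. For a good $E$, put $G=F^+$ if $\beta_E=0$, and $G=E$ otherwise. In both cases the trace on $G/F$ is a positive multiple of $\chi$.

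Start with $F=0$ and replace $F$ by $F^+$ as long as a good $E$ exists. Suppose that we reach $N$, with successive weights $\chi_1,\chi_2,\dots$. Every weight of $N$ is a non-empty sum of the $\chi_i$. Since~\eqref{H} fails, Lemma~\ref{l2} shows that the $\chi_i$ are never all negative. Gordan's alternative then gives a non-trivial relation~\eqref{rel} with non-negative coefficients. We normalize it and cut the flag at its last positive coefficient. This settles the triangular case, in which every $E$ is good.

\emph{Step 2: the exceptional case.} Suppose that the process stops at $F\ne N$, and take any irreducible $E/F$. Then $\dim E/F\ge2$, and $\beta_E$ induces a non-zero, hence injective, map $E/F\to F^*\otimes N/E$. Since $d\le5$, we must have
$$\dim E/F=2,\qquad\{\dim F,\dim N/E\}=\{1,2\},$$
and this map is an isomorphism. It follows that $F$, $E/F$ and $N/E$ are irreducible, with weights of the form $\chi_0$, $\chi$ and $\chi_0+\chi$.

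Let $\tau$ be the trace on $V=N/F$. If $\chi_0=0$ or $\tau=0$, the flag $0\subset F\subset N$ with $G_i=F_i$ gives the assertion, after truncation if $\chi_0=0$. Assume that neither vanishes. We will find $A\in\hh$ with $\chi_0(A)=0\ne\tau(A)$. Then $\chi_0$ and $\chi$ are linearly independent and can both be made negative, contrary to the failure of~\eqref{H}.

Use coordinates near $p$ in which $F$ and $N$ are constant. The fields of $\LL$ project along $F$. If $g(p)\in F$, the projection of $g$ vanishes at the image of $p$. Let $B_g$ be the restriction of its linearization to $V$. These operators form a Lie algebra $\mathfrak q$ containing the image of $\hh$.

Let $X$ be a section of an invariant $S$ with $F\subseteq S\subseteq N$. Then $X'(p)g(p)-g'(p)X(p)\in S_p$. The first term is the bracket of the constant field $g(p)$ with $X$, so
\begin{equation}\label{Bg}
B_gv\bmod S=\beta_S(g(p)\otimes v),\qquad v\in S/F .
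\end{equation}
A proper non-zero $\mathfrak q$-invariant subspace $S/F$ of $V$ would be $\hh$-irreducible, as $V$ has length two. Since $g(p)$ ranges over all of $F$, it would have $\beta_S=0$ and would be good. Thus $\mathfrak q$ acts irreducibly. As $\tau\ne0$, the structure theorem used in Lemma~\ref{l2} provides a central element $B_g$ of $\mathfrak q$ with non-zero trace.

The module map $E/F\to N/E$ induced by $B_g$ is zero, since these irreducible modules have different weights. By~\eqref{Bg}, $\beta_E(g(p)\otimes\cdot)=0$. The vectors with this property form a proper submodule of $F$, so $g(p)=0$ and $A=g'(p)\in\hh$. By Schur's lemma, all eigenvalues of $B_g$ have the same real part. Hence $\chi(A)=(\chi_0+\chi)(A)$, while $\tau(A)\ne0$, as required.
\end{proof}

We now prove the theorem in three steps.

\emph{Step 1: a product of Jacobians.} By the Frobenius theorem, there is a coordinate cube $U$ around $p$, with blocks of coordinates $\xi^1,\dots,\xi^{k+1}$, in which $F_i$ is spanned by the first $i$ blocks. The last block may be empty. We call the sets $\{\xi^{k+1}=b\}$ \emph{plaques}; the output is constant on each of them.

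Shrink $U$ so that $\mathcal P$ has a section $P(x)$ near $\bar U$. Whenever $G_i\ne F_i$, arrange also that near $\bar U$ there are a section $X_i$ of $G_i$ and a coordinate $\eta_i$ from the block $\xi^i$ with $L_{X_i}\eta_i=1$. Choose $r$ with $\bar B_r(p)\subset U$. From now on, transition maps are restricted to trajectories in $U$.

By invariance, the equations for $(\xi^i,\dots,\xi^{k+1})$ do not involve the earlier blocks. So the $i$-th block $\Phi_{(i)}$ of a transition map depends only on $\xi^i,\dots,\xi^{k+1}$. By uniqueness for these reduced equations, it is injective in $\xi^i$ when the later blocks are fixed. Put
$$
J_i(\Phi)=\det\frac{\partial\Phi_{(i)}}{\partial\xi^i}\ \text{ if }G_i=F_i,\qquad
J_i(\Phi)=L_{X_i}(\eta_i\circ\Phi)\ \text{ otherwise.}
$$
In both cases $J_i$ is the determinant of the map induced on $G_i/F_{i-1}$ in a fixed frame. It is positive by continuity in time.

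We have $\Phi'(x)=P(\Phi(x))QP(x)^{-1}$ with $Q\in H$. Since $H$ is connected, \eqref{rel} gives $\prod_i\det(Q|_{G_i/F_{i-1}})^{\theta_i}=1$. Hence there is a $\kappa_0>0$, independent of $\Phi$, such that
\begin{equation}\label{prod}
\prod_{i=1}^kJ_i(\Phi)^{\theta_i}\ge\kappa_0 .
\end{equation}

\emph{Step 2: removing the controller.} Suppose that~\eqref{squeeze} holds. Let $Z_b=\bar B_\delta(p)\cap\{\xi^{k+1}=b\}$ be non-empty. Apply the control generated from one point of $Z_b$ to another point of $Z_b$. While the second trajectory stays in $U$, the two lie in a common plaque and have the same output. The second is therefore a closed-loop solution, and it stays in $B_r(p)$. Thus a single transition map $\Phi_b$ sends $Z_b$ into $Z_{b'}\cap\bar B_\rho(p)$ for some $b'$.

Put $p_0=p$ and $p_{j+1}=\Phi_{b_j}(p_j)$, where $b_j=\xi^{k+1}(p_j)$. There are $j<j'$ with $\|p_j-p_{j'}\|$ as small as we wish. By the Chow--Rashevskii theorem, $p_{j'}$ can then be steered to $p_j$ by a control of arbitrarily small $L^1$-norm. Choose it so that it moves the points of $\bar B_\rho(p)$ by less than $\delta-\rho$ at all times. It carries the points in the plaque $b_{j'}$ to the plaque $b_j$. Composing it with $\Phi_{b_{j'-1}}\circ\dots\circ\Phi_{b_j}$, we obtain a transition map $\Phi$ with
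$$\Phi(Z)\subset Z^\circ,\qquad Z=Z_{b_j},\quad Z^\circ=Z\cap B_\delta(p).$$

\emph{Step 3: integration.} All iterates $\Phi^l$ are defined on $Z$. Open sets and integrals will be taken in its plaque. For open sets $O\Subset O'\subseteq Z^\circ$ we claim that
\begin{equation}\label{bound}
\int_OJ_i(\Phi^l)\le C\quad\text{for all }i,\,l.
\end{equation}
If $G_i=F_i$, this follows from injectivity, a change of variables in $\xi^i$, and Fubini's theorem. Otherwise, take a cutoff $\zeta\ge0$ with compact support in $O'$ and $\zeta=1$ on $O$. Positivity of $J_i$ and integration by parts give
\begin{equation}\label{oscb}
\int_OJ_i(\Phi^l)\le\int\zeta\,L_{X_i}(\eta_i\circ\Phi^l)\le C\operatorname*{osc}_{O'}(\eta_i\circ\Phi^l),
\end{equation}
where osc denotes supremum minus infimum. This proves~\eqref{bound}.

It remains to find a non-empty $O$ with $\liminf_l\int_OJ_k(\Phi^l)=0$. Indeed, \eqref{prod} and H\"older's inequality give
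$$\kappa_0\operatorname{vol}O\le\prod_i\Big(\int_OJ_i(\Phi^l)\Big)^{\theta_i},$$
which is then impossible by~\eqref{bound}, since $\theta_k>0$.

Case 1: $G_k=F_k$. The map $\Phi$ induces an injective map $\phi$ of $\xi^k(Z)$, whose image is a compact subset of the open set $\xi^k(Z^\circ)$. The difference $Y=\xi^k(Z^\circ)\setminus\phi(\xi^k(Z))$ is therefore open and non-empty. The sets $\phi^l(Y)$ are pairwise disjoint and lie in a bounded set, so their volumes tend to zero. Any non-empty open $O\Subset Z^\circ$ with $\xi^k(O)\subset Y$ has the required property.

Case 2: $G_k\ne F_k$. The numbers $\mu_l=\max_Z\eta_k\circ\Phi^l$ are non-increasing and bounded. Choose $z_l\in\Phi(Z)$ with $\eta_k(\Phi^l(z_l))=\mu_{l+1}$. Along a subsequence, $z_l\to z^*\in Z^\circ$.

The field $X_k$ and the coordinate fields of $F_{k-1}$ span $G_k$, so they are bracket generating on the plaque. Along their forward trajectories in $Z^\circ$, each function $\eta_k\circ\Phi^l$ is non-decreasing. Krener's construction~\cite[Ch.~8]{AS04} gives fields $Y_1,\dots,Y_s$ from this family, $s=\dim F_k$, such that
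$$(t_1,\dots,t_s)\mapsto e^{t_sY_s}\circ\dots\circ e^{t_1Y_1}(z^*)$$
has rank $s$ at some positive times, with the whole trajectory in $Z^\circ$. By the inverse function theorem with parameters, one non-empty open set $O'$ is reachable in this way from all points of $Z^\circ$ near $z^*$. For large $l$ in the subsequence we get
$$\mu_{l+1}\le\eta_k\circ\Phi^l\le\mu_l\quad\text{on }O'.$$
Since $\mu_l-\mu_{l+1}\to0$, estimate~\eqref{oscb} completes the proof.\qed

\subsection{Proof of Theorem~\ref{t3}}
\emph{Step 1: lifts from $\R^3$.} Write $\bar x=(x_1,x_2,x_3)$, $\xi=(x_1,x_2)$, and $\mathcal D_j=\partial_j+x_{3+j}\partial_3$ for $j=1,2$. For a local diffeomorphism $\phi$ of $\R^3$, put $\Lambda=(\mathcal D_j\phi_i)_{i,j=1,2}$. Where $\Lambda$ is invertible, define
$$
\tilde\phi(x)=\Big(\phi(\bar x),\ \Lambda^{-\top}(\mathcal D_1\phi_3,\mathcal D_2\phi_3)^\top,\ x_6/\det\Lambda\Big).
$$
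The middle entry gives the slopes of the image of the plane spanned by $\mathcal D_1,\mathcal D_2$. By the chain rule, this lift respects composition. The corresponding lift of a vector field $a$ on $\R^3$,
$$
\tilde a=a+\sum_{j=1}^2(\mathcal D_ja_3-x_4\mathcal D_ja_1-x_5\mathcal D_ja_2)\partial_{3+j}-(\mathcal D_1a_1+\mathcal D_2a_2)x_6\partial_6,
$$
therefore respects brackets.

In~\eqref{six}, $f_1$ is the lift of $x_1\partial_1+3x_2\partial_2+6x_3\partial_3$. The field $f_2$ is the sum of $\partial_6$ and the lifts of
\begin{equation}\label{gen}
\partial_1,\quad x_1\partial_2,\quad x_2\partial_3,\quad x_3\partial_1,\quad x_1^2\partial_1 .
\end{equation}
These six summands are eigenvectors of $[f_1,\cdot\,]$ with the distinct eigenvalues $4,-1,-2,-3,5,1$. So each of them belongs to $\LL$.

The Lie algebra $\mathfrak w$ generated by~\eqref{gen} contains all polynomial fields on $\R^3$, by an argument with shears as in~\cite{AL92}. The three linear fields generate $\mathfrak{sl}_3$, and $[\partial_1,x_1^2\partial_1]=2x_1\partial_1$. Thus $\mathfrak w$ contains all linear fields and is invariant under linear changes of variables with positive determinant. We have $[x_1^2\partial_1,x_1^k\partial_2]=kx_1^{k+1}\partial_2$, and powers of linear forms span the polynomials. Hence $\mathfrak w$ contains $\varphi\partial_i$ for every polynomial $\varphi$ independent of $x_i$, and also $\varphi x_i\partial_i=\frac12[\varphi\partial_i,x_i^2\partial_i]$. Finally,
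$$[x_2^k\partial_1,x_1x_3^j\partial_2]=x_2^kx_3^j\partial_2-kx_2^{k-1}x_3^jx_1\partial_1$$
shows that $x_2^kx_3^j\partial_2\in\mathfrak w$. Linear changes of $(x_1,x_3)$ and cyclic permutations give all polynomial fields.

So $\LL$ contains $\partial_6$ and the lifts of all polynomial fields. Among them are $\partial_1,\partial_2,\partial_3$ and $x_j\partial_3+\partial_{3+j}$, $j=1,2$. This proves~\eqref{rank}.

\emph{Step 2: the spiral.} Fix $R>0$ and $M\ge2$, and identify $\R^2$ with $\mathbb C$. For $1\le\mu\le M$ put
$$
\psi_\mu(\xi)=\int_0^{\zeta}e^{\mathrm i\kappa t}\,dt,\qquad \zeta=\mu^2x_1+\frac{\mathrm ix_2}{\mu},\quad\kappa=\frac{\mu-1}R .
$$
Then $\psi_1$ is the identity. For $|\xi|\le R$ we have $\kappa|\operatorname{Im}\zeta|\le1$, and so
\begin{equation}\label{psi}
\det\psi_\mu'\ge\frac{\mu}{e^2},\qquad
|\psi_\mu(\xi)|\le\min\Big\{e\mu^2|\xi|,\frac{4R}{\mu-1}\Big\}\le11R^{2/3}|\xi|^{1/3}.
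\end{equation}
For the last inequality, use the first entry of the minimum if $\mu\le2(R/|\xi|)^{1/3}$ and the second otherwise.

For a small $\eta>0$, concatenate three families of maps of the ball $\|\bar x\|\le R$:
$$
\begin{array}{ll}
(\xi,\ \lambda x_3),&\lambda\text{ from }1\text{ to }\eta^2;\\
(\xi,\ \lambda x_1+\eta^2x_3),&\lambda\text{ from }0\text{ to }\eta;\\
(\psi_\mu(\xi),\ \eta x_1+\eta^2x_3),\quad&\mu\text{ from }1\text{ to }M.
\end{array}
$$
Parametrize the result smoothly as $\phi_s$, $s\in[0,1]$. All these maps are immersions, and the first two families are injective. In the third family, two points with the same image satisfy $|\Delta x_1|\le2R\eta$, $\Delta x_2=0$ and $\kappa\mu^2\Delta x_1\in2\pi\mathbb Z$. For $\mu>1$ and $\eta M^3<\pi$, they must coincide. Thus $\phi_s$ is an isotopy of embeddings. By the isotopy extension theorem~\cite[Ch.~8]{Hir}, it is generated by a smooth time-dependent field on $\R^3$.

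Let $\|x\|\le R$. The lifts of the first family do not increase $\|x\|$. In the other two families, $\Lambda=\psi'_\mu$, with $\mu=1$ in the second. Components $3$, $4$, $5$ of the lift are then $O(\eta)$ for fixed $R$ and $M$, and component $6$ is at most $8|x_6|/\mu$ in absolute value. Choose $\eta$ so that the $O(\eta)$ terms have total norm at most $R/M$.

Approximate the generating field in $C^1$, on a large compact set, by a field $a_s$ that is polynomial in $(s,\bar x)$. The lifted fields are then uniformly close on compact sets, and so are their flows. By~\eqref{psi}, we can arrange that the flow $\Theta_s$ of $\tilde a_s$ satisfies
\begin{equation}\label{Theta}
\|\Theta_s(x)\|\le19R^{2/3}\|x\|^{1/3}+\frac{2R}M,\qquad\|\Theta_1(x)\|\le\frac{18R}M\qquad(\|x\|\le R).
\end{equation}

\emph{Step 3: proof of (a).} Let $T_z(x)=z+x+(z_4x_1+z_5x_2)e_3$, where $e_3$ is the third basis vector. This is the lift of an affine map of $\R^3$ followed by a shift of $x_6$. Let $a^z_s$ be the image of $a_s$ under that affine map. Since lifts are affine in $x_6$, the flow $\Psi^z_s=T_z\circ\Theta_s\circ T_z^{-1}$ is generated by
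$$\tilde a^z_s-z_6[\partial_6,\tilde a^z_s].$$
By Step~1, this is a model field.

Let $L\ge1$ be a Lipschitz constant for $T_z$ and $T_z^{-1}$, $z\in K$. Given $r$, set $R=r/(21L)$ and $\delta=R/L$. Given $\rho$, choose $\sigma\le\delta$ and then $M\ge 2$ so that
$$19LR^{2/3}(L\sigma)^{1/3}<\rho/2,\qquad 2LR/M<\rho/2,\qquad18LR/M<\sigma .$$
Then~\eqref{Theta} implies~\eqref{incl}, and Lemma~\ref{l3} proves (a).

\emph{Step 4: proof of (b) and (c).} For a given control, let $\phi$ be the transition map of the first three equations. The full transition map $\Phi$ differs from $\tilde\phi$ only by a function of $x_1,\dots,x_5$ added to the last component. Hence
\begin{equation}\label{inv}
\frac{\partial\Phi_6}{\partial x_6}\,\det\Lambda=1,\qquad|\det\Lambda|\le(1+x_4^2+x_5^2)\|\Phi'(x)\|^2 .
\end{equation}
This gives the inequality in (b). As the output is constant, closed-loop maps are transition maps. So~\eqref{sync} is impossible, and~\eqref{H} fails by Theorem~\ref{t1}.

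In (c), the feedback is periodic and the class of curves is invariant under time shifts. Each period map therefore sends $\bar B_\delta(\gamma(lT))$ into $B_\rho(\gamma((l+1)T))$. For $l\ge1$, the segment of length $4\rho$ centered at $x(lT)$ and parallel to the $x_6$-axis lies in the former ball. It is mapped affinely onto a segment of length less than $2\rho$. Thus $\partial\Phi_6/\partial x_6$ is at least halved in each period after the first, and~\eqref{inv} yields (c).\qed

\end{document}
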